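# Optimal Sample Complexity of Phaseless Beam Alignment with Limited RF Chains: A Multiscale Encoding Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the support and magnitudes of a vector in $\mathbb C^N$ with at most $K$ nonzero entries, from phaseless measurements that each involve at most $R$ coordinates. This models millimeter wave beam alignment with $R$ RF chains, for which Li, Fang, Duan, Chen and Li gave a code with $\mathcal O(K^2+N/R)$ measurements. Under a mild condition on $R$, we determine the optimal number of noiseless measurements up to an absolute constant, jointly in $N$, $K$, $R$ and the error probability $\epsilon$. The converse covers every matrix and every decoder. The matching code is decodable in time polynomial in $N/\epsilon$. For $K=N^\theta$, $R=\Theta(N/K)$ and fixed $\epsilon$, the optimum is $\Theta(K\sqrt{\log K/\log\log K})$.

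## I. Introduction

A millimeter wave transmitter must find the few directions that carry energy to its receiver. Two hardware limits shape this search. Frequency offset makes the received phases unreliable, and $R$ RF chains can steer only $R$ beams at once.

Agile-Link [2] finds $K$ directions from $\mathcal O(K\log N)$ magnitudes, but does not recover the path gains. Li et al. [1] imposed both limits and asked for the exact magnitudes of all paths. At a fixed error probability, their main theorem gives $\mathcal O(K^2+N/R)$ measurements.

Without the RF constraint, fewer measurements are known to suffice. PhaseCode [3] recovers all but a small fraction of the entries from $\mathcal O(K)$ measurements. SUPER [4] and the scheme of Li and Nakos [5] recover all of them. These guarantees place no bound on the row weight. The best bound we can extract from the literature under the constraint comes from the hashing step of [5], and has order $K\log K/\log\log K$ when $R=\Theta(N/K)$. Converses for bounded rows are known in group testing [6], [7], but they rely on binary outcomes.

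In this paper we give a better code and prove that its order is optimal. Several ingredients are borrowed:

- Phases are linked along an expander by polarization, as in [8].
- The remaining error is halved in stages, as in [9].
- False solutions are excluded by dimension counting, as in [10].
- The converse uses an analogue of the disguised items of group testing [7]. Its combinatorial step is in the spirit of Füredi's delta-system method [11]; see [12] for a quantitative variant.

Section II defines the problem and Section III reviews the existing codes. Section IV presents the new code, and Section V states its guarantee and the converse. Section VI concludes, and the appendices contain the proofs.

## II. System Model

The receiver knows $A\in\mathbb C^{T\times N}$, observes $y=|Ax|$, and must output $z=|x|$. Columns are also called *nodes*, and node $u$ is *active* if $x_u\ne0$. We keep the constraint of [1]:

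**C1.** No row of $A$ has more than $R$ nonzero entries.

A *scheme* is a random matrix satisfying C1, together with a measurable decoder. Its error probability is the supremum of $\Pr(\hat z\ne|x|)$ over all $x$ with at most $K$ active nodes. For $1\le K,R\le N$ and $0<\epsilon\le1/4$, let $T^*$ be the least number of rows in a scheme with error probability at most $\epsilon$. Put

$$n=\frac NR,\qquad \mu=\frac Kn,\qquad \nu=\min\{1,\mu\},\qquad \Lambda=\ln\frac K\epsilon,$$

$$\phi_0=\min\Big\{K,\frac{\Lambda}{\ln(e/\nu)}\Big\},\qquad \psi=\sqrt{\frac{\Lambda}{\ln(e\Lambda)}},\qquad \phi=\max\{1,\min\{\phi_0,\psi\}\}.$$

One *sweep* of all directions takes $n$ rows. We write $j=\sqrt{-1}$. Running times count exact arithmetic operations, comparisons, and root extractions for univariate polynomials.

## III. Review of Existing Solutions

The SBG-Code of [1] uses $L$ bipartite graphs. Each splits the nodes at random into $M\ge n$ equal *bins*, with two rows per bin. Decoding succeeds if some graph separates all active nodes, which leads to the choice $M\ge K^2$.

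The following *block code*, a version of the hashing step of [5], tolerates collisions. Split the nodes uniformly at random into $2n$ blocks of size $R/2$, and fix a capacity $c$. On each block, take independent complex Gaussian linear forms $\ell_0,\ell_*$ and the power sums $\ell_k=\sum_u u^{k-1}x_u$. Measure

$$|\ell_0|,\quad|\ell_*|,\quad|\ell_k|,\quad|\ell_0+\ell_k|,\quad|\ell_0+j\ell_k|\qquad(1\le k\le2c).$$

Almost surely, $\ell_0=0$ only if the block is zero. Otherwise polarization gives every $\ell_k$ under the normalization $\ell_0>0$. Prony's method then finds the unique $c$-sparse vector with these power sums, if one exists. We accept it if it reproduces $|\ell_*|$. A wrong candidate passes with probability zero, because $\ell_*$ is independent of it. Thus, almost surely, blocks with at most $c$ active nodes are recovered up to a phase and all others are rejected.

Suppose a uniformly random equipartition gives each part, on average, at most $\lambda$ members of a fixed set of at most $K$ nodes. A union bound over $(t+1)$-subsets gives

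$$\Pr(\text{some part has more than }t\text{ members})\le\frac{K\lambda^t}{(t+1)!}\le K\Big(\frac{e\lambda}t\Big)^t.\tag{1}$$

The capacity must cover the fullest block. For $\mu=\Theta(1)$ and large $R$, that load has order $\log K/\log\log K$.

## IV. Proposed Multiscale Code

The new code is needed only when

$$\psi<\phi_0,\quad \mu<\Lambda,\quad R\ge\psi/2,\quad n\ge\psi^3,\quad \Lambda\ge\Lambda_0,\tag{2}$$

where $\Lambda_0$ is a large absolute constant. We take $N$ and $R$ to be powers of two. Both reductions are justified in Appendix A.

Let $m$ be the least power of four with $m\ge4\psi$. For large $\Lambda_0$,

$$4\Lambda\le m^2\ln m=\mathcal O(\Lambda),\qquad \sqrt m\le R,\qquad m^{3/2}\le n.$$

### A. Sparse Encoding

*Blocks.* Use the block code with $c=\lceil8\max\{1,\mu\}\rceil$.

*Links.* Put $a=\lceil6n\ln c/c\rceil$. Fix a graph on the $2n$ blocks, with at most $cn$ edges, in which any two disjoint sets of $a$ blocks are joined by an edge. For each edge $BB'$, measure $|\ell_0^B+\ell_0^{B'}|$ and $|\ell_0^B+j\ell_0^{B'}|$.

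*Trials.* Order the nodes uniformly at random, independently of the above. A *cell* is a dyadic interval of this order. A $(b,L)$-*trial* on a cell consists of $L$ independent graphs, each a uniformly random equipartition of the cell into $b$ bins.

Let $\sigma(u)$ be the integer whose base-$b$ digits list the $L$ bins of node $u$, and label $u$ by $\tau_u=u+j\sigma(u)$. Each bin has its own independent polynomial $f$ of degree less than $2m^4$, with i.i.d. complex Gaussian coefficients. It gives the measurement

$$\Big|\sum_{u\in\text{bin}}f(\tau_u)x_u\Big|.\tag{3}$$

There is one *stage* for each $b=m^2,m^2/2,\dots,m$. It uses all cells of size $\min\{b,m^{3/2}\}R$. Each cell receives $\lceil\ln m/\ln L_b\rceil$ independent $(b,L_b)$-trials, where

$$L_b=2^{15}m^2/b.$$

A *final stage* applies one $(1,10m+1)$-trial, with $\sigma=0$, to each cell of size $R$. All rows satisfy C1.

### B. Phaseless Decoding

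First decode the blocks. In the link graph induced by the accepted nonzero blocks, choose a largest component and align its phases by polarization. After a global rotation of $x$, we have

$$x=g+r,$$

where $g$ is known and the remainder $r$ has support disjoint from that of $g$.

The trials estimate $r$ cell by cell. To avoid a search over supports, we let positions vary continuously. A *generalized vector* is a finitely supported complex function on $\mathbb R+j\{0,\dots,b^L-1\}$. The digits of the imaginary part assign each point to its bins, so (3) extends to generalized vectors. Ordinary vectors are included through $u\mapsto\tau_u$.

A *$t$-repair* of an estimate $\hat r$ is a generalized vector obtained as follows:

1. Choose $t$ disjoint, possibly empty, subsets of its support and delete all other entries.
2. Multiply the entries in each subset by a common complex scalar.
3. Add $t$ point masses with arbitrary positions and amplitudes.

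Once the subsets and the imaginary parts of the positions are chosen, a repair has $5t$ real parameters.

Each cell keeps a list of estimates, initially $\{0\}$. In each trial of stage $b$, find a $4b$-repair $\xi$ of a listed estimate such that $g+\xi$ reproduces the measurements of that trial. Output $(\xi(\tau_u))_u$, or $0$ if no such repair exists. The outputs of the stage, restricted to the cells of the next stage, form the new lists. The final stage does the same with $2m$-repairs and returns $|g+\xi|$.

### C. Discussion

When $\mu$ is polynomially small, a much simpler *ratio code* is enough. Take $L\ge2$ independent random equipartitions of the nodes into $\lceil n\rceil$ bins of size $R$, padding with inactive nodes. Give each bin one row, with independent weights uniform on $[1,2]$. For each node $u$, compute $y_i/A_{iu}$ in its $L$ rows. If two of these quotients agree, output their common value, and otherwise output $0$. This adapts the verification rule of [13] to magnitudes.

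## V. Theoretical Analysis

### A. Main Results

**Proposition 1.** If $R\le N/\phi^3$, there is a scheme with error probability at most $\epsilon$, with $\mathcal O(K+\phi n)$ rows, and with decoding time $(N/\epsilon)^{\mathcal O(1)}$.

The proof is in Appendix A. The next result limits every matrix under the random signal model used in [1].

**Proposition 2.** Let $d\ge1$ and $k$ be integers, and let $0<\gamma\le1$. Assume

$$\gamma R\ge(2d)^{10d},\qquad d<k\le\frac n{8d^2}.$$

Let $x$ have a uniformly random support of size $k$ and i.i.d. $\mathcal{CN}(0,1)$ nonzero entries. If $A$ satisfies C1 and $T\le(d+1-\gamma)n$, then every decoder has

$$\Pr(\hat z\ne|x|)>\frac14\min\Big\{1,\ \gamma^{d+1}(2d)^{-14d^2}\,k\Big(\frac kn\Big)^d\Big\}.$$

The proof is in Appendix B. Together, the two propositions give the main theorem.

**Theorem 1.** There is an absolute constant $C$ such that, whenever $\phi^\phi\le R\le N/\phi^3$,

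$$\max\Big\{K,\frac{\phi N}{20R}\Big\}\le T^*\le C\Big(K+\frac{\phi N}R\Big).$$

The upper bound is attained with decoding time $(N/\epsilon)^{\mathcal O(1)}$.

The proof is in Appendix C. For polynomially small $\mu$, we can also locate the leading constant to within one sweep.

**Proposition 3.** The ratio code has error probability at most $KL\mu^{L-1}$ and decoding time $\mathcal O(NL^2)$. Moreover, let $n,R\to\infty$ with $K=\lceil n^\alpha\rceil$ for a fixed $\alpha\in(0,1)$, and put $q=\lfloor1/(1-\alpha)\rfloor$. Vanishing error probability requires $T\ge(q-o(1))n$, and the ratio code achieves it with $T=(q+1)\lceil n\rceil$.

The proof is in Appendix D. The same integer $q$ appears in group testing with tests of constant size [7].

### B. Analysis of Sample Complexity

If $\epsilon\ge N^{-\mathcal O(1)}$, then $\phi^\phi=N^{o(1)}$. For large $N$, Theorem 1 therefore covers every $K$ and every $R\in[N^\beta,N^{1-\beta}]$, for any fixed $\beta>0$.

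For example, fix $\epsilon$ and $\theta\in(0,1)$, and let $K=\lceil N^\theta\rceil$ and $R=\Theta(N/K)$.

| Method | Order of the number of rows |
|---|---|
| SBG-Code [1] | $K^2$ |
| Block code, after [5] | $K\log K/\log\log K$ |
| Multiscale code | $K\sqrt{\log K/\log\log K}$ |
| Lower bound for all schemes | $K\sqrt{\log K/\log\log K}$ |

Since $T^*$ is nonincreasing in $R$, the theorem also gives the number of RF chains needed for linear training time. For these $K$ and $\epsilon$,

$$T^*=\mathcal O(K)\quad\Longleftrightarrow\quad R=\Omega\Big(\frac NK\sqrt{\frac{\log K}{\log\log K}}\Big).$$

## VI. Conclusions

We determined the order of the sample complexity of phaseless beam alignment under the RF constraint, and attained it with a polynomial-time decoder. The results concern noiseless data and exact arithmetic. The constants of the multiscale code, including its running-time exponent, are large.

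The lower bound in Theorem 1 treats $K$ as an upper bound on the number of paths, and its hard signals may have fewer. We leave open the case of an exactly known number of paths with $\mu>\phi^{-2}$, and values of $R$ outside the stated range.

## Appendix A: Proof of Proposition 1

**Reductions.** If $R\le\phi$, the identity matrix has at most $\phi n$ rows. Otherwise round $N$ up and $R$ down to powers of two. This multiplies $n$ by a factor in $[1,4)$. We keep the original $\mu,\nu,\phi_0,\phi$, so that $K\le\mu n\le4K$.

Consider the block code with capacity $c'=\lceil8\max\{1,\mu\}+\phi_0\rceil$. Either $c'\ge K$ and no block overflows, or (1) bounds the error by $K(\nu/e)^{c'}\le\epsilon$. This code has $\mathcal O(K+(1+\phi_0)n)$ rows. Since $\phi_0\le\Lambda$, it proves the proposition when $\phi_0\le\psi$, when $\mu\ge\Lambda$, or when $\Lambda<\Lambda_0$. We may therefore assume (2), so that $\phi=\psi$.

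**The link graph exists.** Draw $cn$ independent uniform pairs of blocks. Two given disjoint $a$-sets are not joined with probability at most $e^{-ca^2/(2n)}\le c^{-3a}$. There are at most $(2en/a)^{2a}\le c^{2a}$ pairs of such sets, so some draw works.

Every induced subgraph has a component that misses fewer than $3a$ of its vertices. To see this, we may assume that it has at least $3a$ vertices. Some component has at least $a$ vertices, since otherwise a union of components of size in $[a,2a)$ would have no edge to its complement. Fewer than $a$ vertices can lie outside that component.

**The remainder is small.** If the rejected blocks hold exactly $w$ active nodes, there are at most $w/c$ such blocks. This has probability at most

$$4^n\binom Kw\Big(\frac w{2nc}\Big)^w\le4^n\Big(\frac e{16}\Big)^w.$$

The sum over $w\ge2n$ is at most $e^{-n}\le\epsilon/2$. Outside this event,

$$\|r\|_0\le2n+3ac=\mathcal O(n\ln\Lambda)\le nm^{1/4}.$$

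Condition on the blocks and their forms, so that $g$ and $r$ are fixed. A largest cell holds on average at most $m^{7/4}$ nodes of $r$, and at most $m^{3/2}\Lambda\le m^4/8$ active nodes. By (1), except with probability $2Km^{-m^2}$,

$$\text{every cell used has at most }4m^2\text{ nodes of }r\text{ and at most }m^4\text{ active nodes.}\tag{4}$$

Condition on an ordering satisfying (4). Summing the repair sizes over the stages shows that every estimate and every repair has at most $8m^2$ support points.

Call a bin *informative* for $\xi$ if the restrictions of $g+\xi$ and $x$ to it are not equal up to a unimodular factor.

**Lemma 1.** In a trial that uses $t$-repairs, almost surely every repair that reproduces the measurements has at most $5t$ informative bins.

*Proof.* Condition on the input list and the partitions, which are independent of the trial's polynomials. Fix a listed estimate, the discrete choices of a repair, and a set $I$ of $5t+1$ bins. There are finitely many possibilities.

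For fixed repair parameters $\omega\in\mathbb R^{5t}$, a bin's measurement is reproduced exactly when a certain Hermitian form in the coefficients of its polynomial vanishes. Within the cell, the supports of $x$ and $g+\xi$ together have at most $m^4+8m^2\le2m^4$ points. By interpolation, the polynomial can take arbitrary values on these points. Hence the form is nonzero exactly when the bin is informative.

Consider the pairs consisting of $\omega$ and all the coefficients, for which every bin of $I$ is informative and has its measurement reproduced. They form a semialgebraic set. Different bins have separate coefficients, so each fiber over $\omega$ has codimension at least $5t+1$. The set therefore has smaller dimension than the coefficient space, and its projection to that space is null. ∎

**Each stage halves the error.** On a given cell, let $\delta(\hat r)$ be the number of nodes $u\in\operatorname{supp}r$ with $\hat r_u=0$, plus the number of distinct nonzero values of $\hat r_u/r_u$ on $\operatorname{supp}r$. Restricting to a subcell cannot increase $\delta$. If $\delta(\hat r)\le t$, then the restriction of $r$ to the cell is a $t$-repair of $\hat r$.

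We maintain the invariant that each list entering stage $b$ has a member with $\delta\le4b$. It holds initially by (4). Under the invariant, every trial of the stage finds a solution $\xi$.

Suppose the output of a trial has $\delta\ge2b$. Choose a set $W$ of $2b$ nodes of $r$, from among the missed nodes and one representative of each nonzero ratio. Every bin containing two members of $W$ is informative. By Lemma 1, there are at most $20b$ such bins.

We bound the probability of this last event for a fixed $W$, writing $L=L_b$. There are at most $2^{bL}$ choices for the set of such bins. Suppose the chosen set has $h_l$ bins in graph $l$, with $\sum_lh_l\le20b$. The other bins of graph $l$ hold at most $b$ members of $W$, so at least $b$ members fall in these $h_l$ bins. This has probability at most $\binom{2b}b(h_l/b)^b\le(4h_l/b)^b$. Independence and the AM–GM inequality give the bound $(160/L)^{bL}$.

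By (4) there are at most $2^{4m^2}$ sets $W$. Since $L\ge160^2$, a trial fails to achieve $\delta<2b$ with probability at most

$$2^{4m^2}L^{-bL/2}\le L^{-m^2}.$$

All trials of a cell therefore fail with probability at most $m^{-m^2}$. Only the at most $K$ cells meeting $\operatorname{supp}r$ can fail, because $\delta=0$ on the others.

After stage $m$, each list has a member with $\delta<2m$, so the final stage finds a solution. By Lemma 1, at most $10m$ of its $10m+1$ bins are informative. These bins are all the same set, so none is informative. Thus $|g+\xi|=|x|$ on the cell. The total error probability is at most

$$\epsilon/2+(3+\log_2m)Km^{-m^2}\le\epsilon.$$

**Number of rows.** Blocks and links use $\mathcal O(K+n)$ rows. A stage with $b\le m^{3/2}$ has $L_b\ge\sqrt m$, hence at most two trials per cell and $\mathcal O(nm^2/b)$ rows. These counts sum to $\mathcal O(nm)$. The stages with $b>m^{3/2}$ use $\mathcal O(n\sqrt m\log^2m)$ rows in all, and the final stage uses $\mathcal O(nm)$. Since $m=\mathcal O(\phi)$, the total is $\mathcal O(K+\phi n)$.

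**Decoding time.** For each listed estimate, a trial has at most $(t+1)^{8m^2}b^{Lt}=m^{\mathcal O(m^2)}$ discrete choices. Each gives $\mathcal O(m^2)$ real polynomial equations of degree $\mathcal O(m^4)$ in $\mathcal O(m^2)$ unknowns. A real solution of $s$ equations of degree at most $D$ in $p$ unknowns can be found, or shown not to exist, in $(sD)^{\mathcal O(p)}$ operations [14, Ch. 13]. A trial therefore costs $m^{\mathcal O(m^2)}=(K/\epsilon)^{\mathcal O(1)}$. All other work, and the number of trials, is polynomial in $N/\epsilon$. ∎

## Appendix B: Proof of Proposition 2

We construct many small sets of nodes in which the unknown phases hide one magnitude. We then show that the support is likely to contain such a set in isolation.

Let $a_u$ be column $u$, and let $\Gamma(u)$ be its set of nonzero rows. Write $a_u^Z$ for $a_u$ with the entries outside $Z$ set to zero. Call $u$ *light* if $|\Gamma(u)|\le d$. Since $A$ has at most $(d+1-\gamma)N$ nonzero entries, at least $\gamma N/(d+1)\ge\gamma N/(2d)$ nodes are light. Put

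$$h=\gamma R(2d)^{-9d}\ge2d.$$

For a nonempty set $Z$ of at most $d$ rows, let $F_Z$ be the set of light nodes $u$ with $Z\subseteq\Gamma(u)$.

**Lemma 2.** There are a subspace $V_Z\subseteq\mathbb C^Z$ and a set $J_Z$ of at most $d^3$ rows, disjoint from $Z$, with these properties.

1. For every proper subspace $V'\subsetneq V_Z$ and every set $J$ of at most $d^2$ rows disjoint from $Z$, at least $h$ nodes $u\in F_Z$ satisfy $\Gamma(u)\cap J=\emptyset$ and $a_u^Z\in V_Z\setminus V'$.
2. At most $dh$ nodes $u\in F_Z$ satisfy $\Gamma(u)\cap J_Z=\emptyset$ and $a_u^Z\notin V_Z$.

*Proof.* Start with $V_Z=\mathbb C^Z$ and $J_Z=\emptyset$. While some pair $(V',J)$ violates property 1, replace $V_Z$ by $V'$ and add $J$ to $J_Z$. The dimension drops each time, so there are at most $d$ steps. For a node counted in property 2, the vector $a_u^Z$ leaves the subspace at some step, and $\Gamma(u)$ avoids that step's $J$. Each step accounts for fewer than $h$ such nodes. ∎

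For a light node $v$ and each $i\in\Gamma(v)$, define

$$Z_i^0=\{i\},\qquad Z_i^{t+1}=\big(J_{Z_i^t}\cap\Gamma(v)\big)\cup\bigcup_{i'\in Z_i^t}Z_{i'}^t.$$

These subsets of $\Gamma(v)$ increase with $t$, and their sizes sum to at most $d^2$. They therefore stabilize by $t=d^2$. The limits $Z_i=Z_i(v)$ satisfy

$$i\in Z_i,\qquad i'\in Z_i\Rightarrow Z_{i'}\subseteq Z_i,\qquad J_{Z_i}\cap\Gamma(v)=\emptyset.\tag{5}$$

The last property uses $J_Z\cap Z=\emptyset$. Call $v$ *typical* if $a_v^{Z_i}\in V_{Z_i}$ for all $i\in\Gamma(v)$.

**Lemma 3.** At least $\gamma N/(4d)$ nodes are typical. Every typical $v$ satisfies $a_v\in\sum_{i\in\Gamma(v)}V_{Z_i}$.

*Proof.* Fix a row $i$. For any light $v$ in this row, compute $Z_i^{d^2}$ recursively, storing intermediate results. The procedure learns about $v$ only by asking whether given rows lie in $\Gamma(v)$, and it need not repeat a question. It evaluates at most $d^3$ sets $Z_{i'}^t$ with $t\ge1$, each using at most $d^3$ questions. At most $d$ answers are positive, and their positions in the sequence determine the output. Hence $Z_i(v)$ takes at most $(d^6+1)^d\le(2d)^{6d}$ values as $v$ varies.

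By (5), property 2 of Lemma 2, and $T\le2dn$, the number of light nodes that are not typical is at most

$$T(2d)^{6d}dh\le2d^2(2d)^{-3d}\gamma N\le\frac{\gamma N}{4d}.$$

For the second claim, partition $\Gamma(v)$ into classes according to the value of $Z_i$. By (5), $Z_i$ is the disjoint union of the class of $i$ and some classes whose sets are strictly smaller. Induction on $|Z_i|$ puts the indicator of every class in the span of the indicators of the $Z_i$. The same then holds for the indicator of $\Gamma(v)$. Multiplying entrywise by $a_v$ proves the claim. ∎

**Building a masking set.** Choose a typical node $v$ uniformly at random. Starting from $s=0$, we grow a set $U=\{v,u_1,\dots,u_s\}$ of light nodes. Write $x_u=z_ue^{j\theta_u}$ and

$$w=\sum_{u\in U}x_ua_u^{\Gamma(v)},\qquad \Phi=(|w_i|^2)_{i\in\Gamma(v)}.$$

Let $P$ be the real matrix with columns $\partial\Phi/\partial\theta_{u_1},\dots,\partial\Phi/\partial\theta_{u_s}$, and let $P^+=[P,\ \partial\Phi/\partial z_v]$. Their entries are real analytic in the moduli and phases. Each matrix therefore attains its maximal, or *generic*, rank on an open set of full measure. We maintain three properties:

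- Every $u_l$ shares a row with $v$.
- No row outside $\Gamma(v)$ contains two members of $U$.
- $P$ has generic rank $s$.

If $P^+$ also has generic rank $s$, we stop and call $U$ a *masking set*.

Otherwise fix a point where $P^+$ has rank $s+1$. In particular $s+1\le d$. Let $E$ be the column space of $P$ at this point, and define

$$D(\xi)=\big(2\operatorname{Re}(\bar w_i\xi_i)\big)_i,\qquad V^*=\{\xi\in\mathbb C^{\Gamma(v)}:D(\zeta\xi)\in E\text{ for all }\zeta\in\mathbb C\}.$$

The complex subspace $V^*$ does not contain $a_v$, because $\partial\Phi/\partial z_v=D(e^{j\theta_v}a_v)\notin E$. By Lemma 3, some $Z=Z_i$ has $V_Z\not\subseteq V^*$. Apply property 1 of Lemma 2 with

$$V'=V_Z\cap V^*,\qquad J=\Big(\bigcup_{u\in U}\Gamma(u)\Big)\setminus Z.$$

It supplies at least $h-d\ge h/2$ nodes outside $U$. Add one of them, say $u$, uniformly at random.

The first two properties persist, and $a_u^{\Gamma(v)}=a_u^Z\notin V^*$. Choose $\theta_u$ with $D(je^{j\theta_u}a_u^Z)\notin E$. Divide the last column of the new matrix $P$ by $z_u$, and let $z_u\to0$. The limit is $[P,\ D(je^{j\theta_u}a_u^Z)]$, which has rank $s+1$. So the third property persists too.

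The process stops with $|U|\le d+1$. Summing over the orders in which a set can be built, its distribution $\pi$ satisfies

$$\pi(U)\le|U|!\,\frac{4d}{\gamma N}\Big(\frac2h\Big)^{|U|-1}.\tag{6}$$

Let $S=\operatorname{supp}x$. Call $U$ *isolated* if $U\subseteq S$ and no node of $S\setminus U$ shares a row with a node of $U$.

**Lemma 4.** Given a support in which some masking set is isolated, every decoder fails almost surely.

*Proof.* Condition on all moduli and phases except $z_v,\theta_{u_1},\dots,\theta_{u_s}$. These remaining variables have a density. Measurements outside $\Gamma(v)$ do not depend on them, so $y$ is a function of $\Phi$.

Near almost every point, both $P$ and $P^+$ have rank $s$. Choose $s$ coordinates $\Phi_I$ for which the corresponding minor of $P$ is nonzero. Then $(z_v,\Phi_I)$ are local coordinates. Since $P^+$ has rank $s$, locally $\Phi$ depends on $\Phi_I$ alone. The event $\hat z_v=z_v$ thus lies in the graph of a measurable function of $\Phi_I$, and is null by Fubini's theorem. Countably many such neighborhoods cover a set of full measure. ∎

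**An isolated masking set is likely.** A given set of $t\le k$ nodes lies in $S$ with probability

$$p_t=\prod_{i<t}\frac{k-i}{N-i}\ge\frac{t!}{t^t}\Big(\frac kN\Big)^t.$$

Also $p_{t+t'}\le p_tp_{t'}$, where $p_t=0$ for $t>k$. Define

$$X=\sum_U\frac{\pi(U)}{p_{|U|}}\mathbf 1\{U\text{ is isolated}\}.$$

At most $d(d+1)R$ nodes share a row with $U$. Given $U\subseteq S$, each node outside $U$ is active with probability at most $k/N$. Hence $\mathbb EX\ge1-2d^2k/n\ge3/4$.

An isolated masking set is a connected component of the graph on $S$ that joins nodes sharing a row. Two different overlapping masking sets therefore cannot both be isolated. Disjoint pairs contribute at most $1$ to $\mathbb EX^2$, and equal pairs contribute at most $B=\max_U\pi(U)/p_{|U|}$. By (6),

$$B\le(d+1)^{d+1}\frac{4d}{\gamma k}\Big(\frac{2(2d)^{9d}n}{\gamma k}\Big)^d\le\frac{(2d)^{14d^2}}{\gamma^{d+1}k(k/n)^d}.$$

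The Cauchy–Schwarz inequality gives

$$\Pr(X>0)\ge\frac9{16(1+B)}>\frac14\min\{1,1/B\}.$$

Lemma 4 completes the proof. ∎

## Appendix C: Proof of Theorem 1

The upper bound is Proposition 1. For the lower bounds, it suffices by averaging to give a random signal that defeats every fixed matrix and decoder.

Suppose $T<K$, and let $x$ be standard complex Gaussian on $K$ fixed nodes. The corresponding submatrix has a unit kernel vector $\xi$. The component of $x$ orthogonal to $\xi$ determines $y$. Given that component, $|x_u|$ has no atoms whenever $\xi_u\ne0$. Decoding fails almost surely, so $T^*\ge K$.

Next, at least $N-TR$ columns are zero. A single Gaussian entry at a uniform position therefore gives

$$\Pr(\hat z\ne|x|)\ge1-T/n.\tag{7}$$

Thus $T^*\ge3n/4$. These two bounds settle the cases $\phi<10$ and $K>\phi n$.

Assume now that $\phi\ge10$ and $K\le\phi n$. Take

$$\gamma=1,\qquad d=\lfloor\phi/10\rfloor,\qquad k=\min\{K,\lfloor n/\phi^2\rfloor\}.$$

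Since $K\ge\phi$ and $n\ge\phi^3$, we have $d<k\le n/(8d^2)$. Also $(2d)^{10d}\le\phi^\phi\le R$, so Proposition 2 applies whenever $T\le dn$. Moreover,

$$k\ge\frac K{2\phi^3},\qquad \frac kn\ge\frac\nu{2\phi^2}.$$

From $\phi\le\phi_0$ we get $\nu^{-d}\le e^{0.1\Lambda}$. From $\phi\le\psi$ we get $\Lambda\ge2\phi^2\ln\phi$, and hence

$$(2d)^{14d^2}\le e^{0.07\Lambda},\qquad 8\phi^3(2\phi^2)^d\le\phi^\phi\le e^{0.05\Lambda}.$$

The error probability therefore exceeds $\min\{1/4,Ke^{-0.22\Lambda}\}\ge\epsilon$. It follows that $T^*>dn\ge\phi n/20$. ∎

## Appendix D: Proof of Proposition 3

If a bin of $u$ contains no other active node, its quotient equals $|x_u|$. Suppose instead that the bin, with row $i$, contains another active node $u'$. Given all weights except $A_{iu'}$, its quotient has no atoms. Almost surely it then differs from every other quotient of $u$.

An error thus requires an active node that collides with another in at least $L-1$ graphs. Its collisions in different graphs are independent, and each has probability at most $\mu$. A union bound gives $KL\mu^{L-1}$. Comparing all pairs of quotients takes $\mathcal O(NL^2)$ operations.

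For $L=q+1$, the error bound is $\mathcal O(n^{\alpha-(1-\alpha)q})$. It tends to zero because $q>\alpha/(1-\alpha)$.

For the converse, the case $q=1$ follows from (7). If $q\ge2$, apply Proposition 2 with $d=q-1$, $k=K$ and any fixed $\gamma\in(0,1]$. Since $d\le\alpha/(1-\alpha)$, we have $K(K/n)^d\ge1$. The error probability is therefore bounded away from zero whenever $T\le(q-\gamma)n$. ∎
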